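# Anytime MiniBatch Revisited: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime MiniBatch is a distributed dual averaging method that copes with slow nodes by fixing the length of an epoch and letting the minibatch sizes vary. Its main guarantee, due to Ferdinand, Al-Lawati, Draper and Nokleby, bounds the expected regret along any sequence of minibatch sizes under approximate consensus. We give a self-contained proof of this bound in under a page. The objective is linearized where each node actually computed its gradients, so there is no gradient bias to analyze, and one inequality per epoch telescopes to the result. One of the published error terms disappears, and the variance term gets its sharp constant. Two examples, not needed for the proof, show that our conventions in reading the published statement are necessary.

## 1 Introduction

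Large learning problems are commonly spread over many machines, and a synchronous method then moves at the pace of the slowest one. The Anytime MiniBatch (AMB) method of Ferdinand et al. (2019) avoids this wait. Every node computes gradients until a deadline, after which the network approximately averages whatever has been computed. The main theorem of that paper (Theorem 2) bounds the regret of AMB. For bounded minibatches the bound has the optimal order $\sqrt m$, where $m$ is the number of samples.

The published proof compares each gradient with a hypothetical gradient evaluated at an error-free iterate. Their difference is a bias, which is carried next to the sampling noise through two families of linear models, and whose first and second moments are then estimated. The argument occupies four appendices. It uses three auxiliary lemmas and imports two more.

We avoid this comparison. A gradient computed at a node is unbiased *at that node's iterate*, so we apply convexity and smoothness there. Disagreement between nodes then only moves the center of a squared distance, and a difference of squares accounts for the move. The hypothetical gradients, the bias and its moments, and the linear models all drop out. We need only two textbook inequalities, both derived in Sec. 4.1.

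## 2 Related work

Dual averaging, the use of its optimal value as a potential, and the stability of its minimizer go back to Nesterov (2009). Using part of the regularization to cancel curvature and the rest to absorb noise is standard from Xiao (2010), Lan (2012) and Dekel et al. (2012). Joulani et al. (2017) give a concise modular account. Comparing the nodes with one auxiliary iterate follows Duchi et al. (2012). Tsianos & Rabbat (2016) treat fixed minibatches under approximate averaging, and Ferdinand et al. (2019) adapt their analysis. Al-Lawati & Draper (2020) extend AMB to delayed gradients.

Linearizing at the point actually queried is also a known idea, and the two works closest to our argument use it. Devolder et al. (2014) regard a gradient at a shifted point as an inexact oracle, at the price of doubling the smoothness constant $K$. Gao et al. (2025, Theorem 3.3) analyze the auxiliary iterate of inexact dual averaging with a quadratic regularizer of weight at least $4K$. Neither result covers AMB as it stands, since its regularizer is general and its weight can be arbitrarily close to $K$. Our recentering step, (11) below, leaves the coefficient $K$ unchanged. This lets the idea deliver the whole AMB bound, constants included. No result from these papers is used below.

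## 3 System model and algorithm

We keep the notation of Ferdinand et al. (2019). A network of $n$ nodes seeks a minimizer $w^*$ of $F(w)=\mathbb E_x[f(w,x)]$ over $W\subset\mathbb R^d$, using i.i.d. samples $x_i(t,s)$. The algorithm has a regularizer $h$ and positive nondecreasing weights $\beta(t)$. Node $i$ starts from $z_i(1)=0$ and $w_i(1)=w(1)=\arg\min_W h$. Epoch $t$ has three phases.

**Compute Phase:** Node $i$ finishes $b_i(t)\ge1$ gradients at $w_i(t)$ and forms their average $g_i(t)$. With $b(t)=\sum_i b_i(t)$, the average over the network is

$$
g(t)=\frac1{b(t)}\sum_{i=1}^n\sum_{s=1}^{b_i(t)}\nabla f\big(w_i(t),x_i(t,s)\big). \tag{1}
$$

**Consensus Phase:** The messages $nb_i(t)[z_i(t)+g_i(t)]$ are mixed for several rounds by a doubly stochastic matrix $P$, and then divided by $b(t)$. Node $i$ obtains

$$
z_i(t+1)=\bar z(t)+g(t)+\xi_i(t),\qquad \bar z(t)=\sum_{j=1}^n\frac{b_j(t)}{b(t)}z_j(t), \tag{2}
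$$

where $\xi_i(t)$ is the error left by stopping after finitely many rounds.

**Update Phase:** Node $i$ sets

$$
w_i(t+1)=\arg\min_{u\in W}\big\{\langle z_i(t+1),u\rangle+\beta(t+1)h(u)\big\}. \tag{3}
$$

## 4 Analysis

We first fix the minibatch sizes and then average over them.

### 4.1 Preliminaries

The set $W$ is compact and convex, with Euclidean diameter $D$. Each $f(\cdot,x)$ is convex and $L$-Lipschitz and has a $K$-Lipschitz gradient, so the same holds for $F$. For all $w\in W$,

$$
\mathbb E\nabla f(w,x)=\nabla F(w),\qquad \mathbb E\|\nabla f(w,x)-\nabla F(w)\|^2\le\sigma^2 .
$$

The regularizer $h$ is 1-strongly convex, the minima in (3) are attained, and $h\ge0$. The last condition is the usual normalization. Some normalization is implicit in any bound containing $h(w^*)$, since adding a constant to $h$ does not change the algorithm.

We use two elementary facts. First, for $u,v\in W$,

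$$
F(u)-F(w^*)\le\langle\nabla F(v),u-w^*\rangle+\frac K2\|u-v\|^2 . \tag{4}
$$

To see this, subtract the convexity bound $F(w^*)\ge F(v)+\langle\nabla F(v),w^*-v\rangle$ from the smoothness bound $F(u)\le F(v)+\langle\nabla F(v),u-v\rangle+\frac K2\|u-v\|^2$.

Second, if $v$ minimizes a $\beta$-strongly convex function $\Psi$ over $W$, then

$$
\Psi(u)\ge\Psi(v)+\frac\beta2\|u-v\|^2\qquad\text{for all }u\in W. \tag{5}
$$

Indeed, $\Psi(v)\le\Psi(v+\theta(u-v))\le(1-\theta)\Psi(v)+\theta\Psi(u)-\frac\beta2\theta(1-\theta)\|u-v\|^2$. Subtract $\Psi(v)$, divide by $\theta$ and let $\theta\downarrow0$.

### 4.2 Sample path analysis

Consensus has *additive accuracy* $\epsilon$ if every node stays within $\epsilon$ of the error-free dual variable:

$$
\|z_i(t)-z(t)\|\le\epsilon\quad\text{for all $i$ and all }t\le\tau,\qquad\text{where } z(t)=\sum_{s<t}g(s). \tag{6}
$$

By (2), this holds for instance when $\sum_{t<\tau}\max_i\|\xi_i(t)\|\le\epsilon$.

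In epoch $t$, node $i$ is charged for $c_i(t)\ge b_i(t)$ samples, which include those it could have processed while communicating. Fix all the $b_i(t)$ and $c_i(t)$. Put $c(t)=\sum_ic_i(t)$ and

$$
m=\sum_{t=1}^\tau c(t),\qquad \mu=\frac m\tau,\qquad c_{\max}=\max_{t\le\tau}c(t),\qquad b_{\min}=\min_{t\le\tau}b(t).
$$

The regret, averaged over the data, is

$$
R(\tau)=\mathbb E\sum_{t=1}^\tau\sum_{i=1}^n\sum_{s=1}^{c_i(t)}\big[f(w_i(t),x_i(t,s))-F(w^*)\big]. \tag{7}
$$

As in the original analysis, we take $\beta(t)=K+\alpha(t)$ with $\alpha(t)=\sqrt{t/\mu}$.

**Theorem 1.** *If consensus has additive accuracy $\epsilon$, then*

$$
R(\tau)\le c_{\max}\big[F(w(1))-F(w^*)+\beta(\tau)h(w^*)\big]+\Big(2KD\epsilon+\frac{\sigma^2}{b_{\min}}+2L\epsilon\Big)c_{\max}\sqrt m . \tag{8}
$$

*In particular, whenever $b_{\min}\ge2$, and hence on every network with at least two nodes,*

$$
\begin{aligned}
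R(\tau)\le{}& c_{\max}\big[F(w(1))-F(w^*)+\beta(\tau)h(w^*)\big]+\frac{3K^2\epsilon^2c_{\max}\mu^{3/2}}4\\
&+\Big(2KD\epsilon+\frac{\sigma^2}2+2L\epsilon\Big)c_{\max}\sqrt m .
\end{aligned} \tag{9}
$$

The complete proof is in App. A. Inequality (9) is Theorem 2 of Ferdinand et al. (2019). Inequality (8) shows that its $K^2\epsilon^2$ term is unnecessary and that its variance term improves with the minibatch size.

Two points in the published statement call for comment. The first is the degenerate case of a lone node that processes a single sample in an epoch. Our bound (8) covers this case, but (9) can fail there. The published proof uses $pq-\alpha q^2/4\le p^2/(4\alpha)$, whereas the correct right side is $p^2/\alpha$.

The second is the meaning of $z(t)$. Ferdinand et al. describe it as free of consensus errors, and their proof (Lemma 10) uses it as the sum of gradients in (6). Their displayed formula for it, however, is the one-step target

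$$
y(t)=\bar z(t-1)+g(t-1),\qquad y(1)=0 .
$$

The two agree under exact consensus, and also when all nodes use equal minibatches and equally many rounds. In general they differ, and the theorem is false if accuracy is measured against $y(t)$. The next result, proved in App. B, settles both points.

**Proposition 2.**

*(a) For every integer $b\ge1$ and every $\eta>0$, there is an instance with $b(t)=c(t)=b$, $\sigma=1$, $\epsilon=0$, $w(1)=w^*$ and $h(w^*)=0$ for which $R(\tau)\ge(1-\eta)\sqrt m$. Thus the variance term in (8) is sharp, and (9) fails for $b=1$.*

*(b) There is a two-node instance with $b(t)=c(t)=4$ and $\|z_i(t)-y(t)\|\le4$ for all $i,t$, for which $R(\tau)/\tau\to1/2$.*

**Remark 1.** If one assumes only $\|z_i(t)-y(t)\|\le\epsilon$, our proof gives (8) with the extra term $c_{\max}D\epsilon(\tau-1)$. Run it with $y$ in place of $z$. Since $y(t+1)-y(t)-g(t)=\bar z(t)-y(t)$ has norm at most $\epsilon$, inequality (12) loses $D\epsilon$ and nothing else changes. By part (b), a term linear in $\tau$ is then unavoidable.

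### 4.3 Expected regret analysis

Now let the minibatch sizes, the $c_i(t)$ and the numbers of consensus rounds be i.i.d. across epochs, with law $p$, and independent of the data. Put $\bar c=\mathbb E_p[c(t)]$, $\bar m=\tau\bar c$ and $1/\hat b=\mathbb E_p[1/b(t)]$.

**Corollary 3.** *If (6) holds and $\alpha(t)=\sqrt{t/\bar c}$, then*

$$
\mathbb E_p[R(\tau)]\le\bar c\big[F(w(1))-F(w^*)+\beta(\tau)h(w^*)\big]+\Big(2KD\epsilon+\frac{\sigma^2}{\hat b}+2L\epsilon\Big)\bar c\sqrt{\bar m}.
$$

The proof is in App. C. This is the bound reached in App. F of Ferdinand et al. (2019), without its $K^2\epsilon^2$ term and with $\sigma^2/\hat b$ in place of $\sigma^2/(2\hat b)$. Proposition 2(a) shows that the latter change is necessary.

## 5 Conclusion

When each gradient is used at the point where it was computed, the analysis of AMB is hardly longer than that of serial dual averaging. Imperfect consensus costs at most $(KD+L)\epsilon/\beta(t)$ in epoch $t$, and the minibatch sizes affect the one-epoch estimate only through the variance of an average.

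## A Proof of Theorem 1

Let $w(t)$ be the minimizer over $W$, and $\phi(t)$ the minimum value, of

$$
\Phi_t(u)=\langle z(t),u-w^*\rangle+\beta(t)h(u).
$$

Then $\phi(1)\ge0$ and $\phi(\tau)\le\Phi_\tau(w^*)=\beta(\tau)h(w^*)$. We show that the increase of $\phi$ pays for the loss of the worst node, $\delta(t)=\max_iF(w_i(t))-F(w^*)\ge0$.

The point $w_i(t)$ minimizes $\Phi_t+\langle z_i(t)-z(t),\cdot\rangle$. Apply (5) to this function and to $\Phi_t$, each at the other's minimizer, and add. The result is $\beta(t)\|w_i(t)-w(t)\|^2\le\langle z_i(t)-z(t),w(t)-w_i(t)\rangle$, so by (6),

$$
\|w_i(t)-w(t)\|\le\epsilon/\beta(t). \tag{10}
$$

Fix $t<\tau$, suppress the argument $t$, and write $w^+=w(t+1)$. By (10),

$$
\|w^+-w_i\|^2-\|w^+-w\|^2=\big\langle w-w_i,\,(w^+-w_i)+(w^+-w)\big\rangle\le 2D\epsilon/\beta .
$$

Apply (4) with $u=w^+$ and $v=w_i$, and average over the nodes with weights $b_i/b$. In terms of the sampling noise $q=g-\sum_i\frac{b_i}b\nabla F(w_i)$, this gives

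$$
F(w^+)-F(w^*)\le\langle g-q,w^+-w^*\rangle+\frac K2\|w^+-w\|^2+\frac{KD\epsilon}\beta . \tag{11}
$$

On the other hand, $z(t+1)=z+g$, $\beta(t+1)\ge\beta$ and $h\ge0$. Together with (5), these give

$$
\phi(t+1)\ge\Phi_t(w^+)+\langle g,w^+-w^*\rangle\ge\phi(t)+\frac\beta2\|w^+-w\|^2+\langle g,w^+-w^*\rangle . \tag{12}
$$

Combine (11) and (12), and recall that $\beta-K=\alpha$:

$$
\begin{aligned}
F(w^+)-F(w^*)-\big[\phi(t+1)-\phi(t)\big]-\frac{KD\epsilon}\beta
&\le\langle q,w^*-w\rangle+\langle q,w-w^+\rangle-\frac\alpha2\|w^+-w\|^2\\
&\le\langle q,w^*-w\rangle+\frac{\|q\|^2}{2\alpha}.
\end{aligned}
$$

Given the earlier epochs, $w$ and the $w_i$ are fixed, and $q$ is an average of $b$ independent centered vectors with second moments at most $\sigma^2$. Hence $\mathbb E\langle q,w^*-w\rangle=0$ and $\mathbb E\|q\|^2\le\sigma^2/b$. Also $\delta(t+1)\le F(w^+)-F(w^*)+L\epsilon/\beta$, by (10) at time $t+1$. Since $\beta\ge\alpha$, we obtain

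$$
\mathbb E\,\delta(t+1)\le\mathbb E\big[\phi(t+1)-\phi(t)\big]+\frac1{\alpha(t)}\Big(KD\epsilon+\frac{\sigma^2}{2b(t)}+L\epsilon\Big). \tag{13}
$$

Sum over $t<\tau$, add $\delta(1)=F(w(1))-F(w^*)$, and use $\sum_{t<\tau}1/\alpha(t)\le2\sqrt{\mu\tau}=2\sqrt m$:

$$
\sum_{t=1}^\tau\mathbb E\,\delta(t)\le F(w(1))-F(w^*)+\beta(\tau)h(w^*)+\Big(2KD\epsilon+\frac{\sigma^2}{b_{\min}}+2L\epsilon\Big)\sqrt m . \tag{14}
$$

Finally, $x_i(t,s)$ is independent of $w_i(t)$, so $R(\tau)\le\sum_tc(t)\,\mathbb E\,\delta(t)\le c_{\max}\sum_t\mathbb E\,\delta(t)$. This proves (8). Inequality (9) follows when $b_{\min}\ge2$, and $b_{\min}\ge n$ always holds. ∎

## B Proof of Proposition 2

Both examples have $d=1$ and $h(w)=w^2/2$.

**Part (a).** Take one node with $b$ samples per epoch. Fix $a\in(0,1]$ and $\tau\ge a^{-2}$, and put $K=a\sqrt\tau\ge1$. On $W=[-2\tau,2\tau]$ let

$$
F(w)=\max_{|s|\le a}\Big(sw-\frac{s^2}{2K}\Big),\qquad f(w,x)=F(w)+xw,
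$$

with $x$ uniform on $\{-1,1\}$. Then $\sigma=1$ and $w^*=w(1)=0$. The derivative $F'(w)$ is $Kw$ clipped to $[-a,a]$, and $F(w)\ge a|w|-a/(2\sqrt\tau)$.

Since $|z(t)|\le2\tau$ and $\beta(t)\ge1$, we have $w(t)=-z(t)/\beta(t)$. Write $z(t+1)=\tilde z(t)+q(t)$, where $\tilde z(t)=z(t)+F'(w(t))$ and $q(t)$ is the mean of $b$ fresh random signs. For $t\le\tau$ we have $K\le\beta(t)\le2K/a$. So $\tilde z(t)$ is obtained by moving $z(t)$ toward zero, without crossing it, by at most $a$, and by exactly $a$ when $|z(t)|\ge2$.

It follows that $\cosh(a\tilde z(t))\le e^{-a^2}\cosh(az(t))+\cosh2$. Adding the symmetric noise $q(t)$ multiplies the expected hyperbolic cosine by $\mathbb E\cosh(aq(t))\le\cosh a\le e^{a^2/2}$. Therefore

$$
\mathbb E\cosh(az(t+1))\le e^{-a^2/2}\,\mathbb E\cosh(az(t))+e^{1/2}\cosh2 .
$$

Hence $v(t)=\mathbb E\,z(t)^2\le C_a$ for $t\le\tau+1$, where $C_a$ depends only on $a$.

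Next, $v(t+1)=\mathbb E\,\tilde z(t)^2+1/b\ge v(t)-2a\,\mathbb E|z(t)|+1/b$, and so

$$
\mathbb EF(w(t))\ge\frac{1/b+v(t)-v(t+1)}{2\beta(t)}-\frac a{2\sqrt\tau}.
$$

Summation by parts gives $\sum_{t\le\tau}[v(t+1)-v(t)]/\beta(t)\le C_a/\beta(1)\le C_a$. Since $R(\tau)=b\sum_t\mathbb EF(w(t))$, this family of instances satisfies

$$
\liminf_{\tau\to\infty}\frac{R(\tau)}{\sqrt\tau}\ge\int_0^1\frac{ds}{2\big(a+\sqrt{s/b}\big)}-\frac{ab}2 .
$$

The right side tends to $\sqrt b$ as $a\downarrow0$. As $m=b\tau$, the claim follows.

**Part (b).** Take $W=[-1,0]$ and $f(w,x)=F(w)=\frac12(w+\frac12)^2$, so that $|g_i(t)|\le\frac12$. Let $n=2$, $b_1=c_1=3$, $b_2=c_2=1$ and

$$
P=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},
$$

whose eigenvalues are $1$ and $\frac12$. If both nodes run $r(t)$ rounds in epoch $t$, then $z_1(t)=y(t)+e(t)$ and $z_2(t)=y(t)-e(t)$, where $e(1)=0$ and

$$
y(t+1)=y(t)+\frac{e(t)}2+g(t),\qquad
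e(t+1)=2^{-r(t)}\Big[\frac{y(t)}2+e(t)+\frac{3g_1(t)-g_2(t)}4\Big].
$$

Let $r(t)$ be the least integer $r\ge4$ that makes $|e(t+1)|\le4$. This gives the stated accuracy. It also meets the round count in Lemma 1 of Ferdinand et al. (2019) for $\epsilon=4$ and $L=\frac12$.

Whenever $y(t)\ge80$, the bracket exceeds $32$, and the minimality of $r(t)$ gives $e(t+1)>2$. There are two cases.

- If $y(t_0)\ge83$ for some $t_0$, then $y(t_0+1)\ge80$ and $e(t_0+1)>2$. By induction, $y(t+1)\ge y(t)+\frac12$ for all $t>t_0$. Since $\beta(t)=O(\sqrt t)$, both $w_i(t)$ eventually equal $-1$.
- Otherwise $z_i(t)\le87$ for all $t$, so $-87/\beta(t)\le w_i(t)\le0$ and $w_i(t)\to0$.

In either case $F(w_i(t))-F(w^*)\to\frac18$. Four samples are charged per epoch, so $R(\tau)/\tau\to\frac12$. ∎

## C Proof of Corollary 3

Inequality (13) holds for any positive nondecreasing sequence $\alpha(t)$, conditionally on the minibatch sizes and round counts. Averaging it over $p$ replaces $1/b(t)$ by $1/\hat b$. Summing then gives (14) with $\hat b$ and $\bar m$ in place of $b_{\min}$ and $m$. Since $\delta(t)$ is determined by the earlier epochs, it is independent of $c(t)$. Therefore

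$$
\mathbb E_p[R(\tau)]\le\sum_{t=1}^\tau\mathbb E[c(t)\delta(t)]=\bar c\sum_{t=1}^\tau\mathbb E\,\delta(t),
$$

which gives the stated bound. ∎
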